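# Between Tukey and Bayes: A Center Point Theorem for Committees

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an arbitrary prior over linear classifiers in $\mathbb{R}^n$, the best single classifier may err on some instance about $n$ times as often as the Bayes classifier. A vote of $O(n)$ classifiers errs only a constant times as often. We determine what lies between these extremes, up to one logarithm. For every probability measure on $\mathbb{R}^n$ and every $s\le n$, we find $s$ points such that any half-space containing more than a tenth of them has measure $\Omega\big(s/(n\ln(en/s))\big)$. Their majority vote has *Bayes Depth* of at least this order. For some priors, no predictor based on $s$ linear measurements has depth above $O(s/n)$. We derive mistake bounds for committees that are tight up to the same logarithm, and obtain the centerflat conjecture of Bukh, Matoušek and Nivasch up to that factor. Finally, we show that learning binary weights with a single classifier takes $\Theta(n\ln n)$ mistakes. This settles the number of separation queries needed to find a Boolean minimizer of a convex function.

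## 1 Introduction

We study how many concepts are needed to imitate the Bayes classifier. When the target is drawn from a known prior, the optimal prediction is a weighted vote of the entire concept class. Such a vote is hard to store and to evaluate, so the *Bayes Point Machine* [2] replaces it by one linear classifier, the center of gravity of the posterior. Gilad-Bachrach, Navot and Tishby [1] proved that for log-concave priors this multiplies the error on each instance by at most $e-1$. They traced the guarantee to the *Tukey Depth* of the classifier, and introduced the *Bayes Depth* to compare any predictor with the Bayes classifier.

Without log-concavity, one classifier can be a poor substitute. Suppose that the target is one of $n$ equally likely experts, and that expert $i$ predicts the sign of the $i$th coordinate. On the instance $(1,\dots,1,-n)$ all experts but one agree, yet their average sides with the dissenter. Every other single classifier can be misled in a similar way. Now divide the experts into $s$ panels, average within each panel, and let the panels vote. Misleading this committee takes $s/2$ dissenters.

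This remedy relies on the prior having only $n$ atoms. We show that nearly the same improvement is available for every prior.

### 1.1 The results of this paper

Throughout the paper, $c>0$ is a small universal constant and

$$\varepsilon(n,s)=\frac{c\,s}{n\ln(en/s)},\qquad 1\le s\le n .$$

Theorem 1 gives, for every probability measure on $\mathbb{R}^n$, a committee of $s$ points such that any half-space containing more than $s/10$ of them has measure at least $\varepsilon(n,s)$.

The two ends of the range are classical. For one point, Rado's center point theorem [3] gives $1/(n+1)$. When $s$ is a large multiple of $n$, random sampling gives a constant [4]. Sampling bounds say nothing for $s\le n$, since half-spaces shatter any $s$ points in general position. Pilz and Schnider [5] extended the center point theorem to several points, but their guarantees do not exceed $1/(n-1)$, whatever the number of points. We know of no earlier bound better than order $1/n$ for any $s\le n/2$.

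The same is true of a weaker question. Bukh, Matoušek and Nivasch [6] conjectured that there is always a $k$-dimensional flat such that every half-space containing it has measure at least $(k+1)/(n+k+1)$. The best general bound we know, due to Magazinov and Pór [7], is of order $1/(n-k)$. Corollary 1 proves the conjecture up to a factor $O(\ln(en/(k+1)))$.

Theorem 2 shows that the best *Bayes Depth* that $s\le n/2$ linear classifiers can guarantee lies between $\varepsilon(n,s)$ and $2s/n$. Theorem 3 treats online learning of a class of $K\ge n^3$ linear classifiers. For $s\le n/6$, the optimal worst-case mistake bound is of order $(n/s)\ln K$, up to the factor $\ln(en/s)$. Both impossibility results hold for any function of $s$ linear measurements, so they cover neural networks with $s$ units in the first layer.

Here too, earlier work covers the two ends. Center points give $O(n\ln K)$ mistakes with one classifier [8, 9]. Hanneke, Livni and Moran [10] attain the optimal unrestricted mistake bound, up to a constant, with votes of size proportional to the dual VC dimension, which here is of order $n$.

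Theorem 4 concerns weights in $\{0,1\}^n$, where the Bayes vote makes at most $n$ mistakes. We prove that a single classifier must make $\Omega(n\ln n)$. Jiang [11] showed that $O(n\ln(nR))$ separation queries suffice to minimize a convex function whose minimizers form an integral polytope in $[-R,R]^n$. The standard lower bound $\Omega(n\ln(2R))$ is only linear when $R=1$. Theorem 4 shows that the extra logarithm is necessary.

Section 2 proves the center point theorem for committees. Section 3 derives the learning bounds, and section 4 treats binary weights. Section 5 discusses what remains open. Known tools are collected in appendices A and B.

### 1.2 Preliminaries and Notation

A vector $\theta\in\mathbb{R}^n$ gives the instance $x$ the label $\theta(x)=+1$ if $\theta\cdot x>0$, and $\theta(x)=-1$ otherwise. A prior or posterior is a Borel probability measure $\nu$ on $\mathbb{R}^n$. For the zero-one loss, the *Bayes Depth* [1] of a predictor $h$ is

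$$D_{\rm Bayes}(h)=\inf_x\frac{\min_{y=\pm1}\nu\{\theta:\theta(x)\ne y\}}{\nu\{\theta:\theta(x)\ne h(x)\}},$$

with $0/0=1$. Under every distribution of instances, the expected error of $h$ is at most $1/D_{\rm Bayes}(h)$ times the Bayes error.

In the online model, the learner commits to a predictor in each round. An adversary who sees the predictor then presents a labeled instance, and all labels must agree with some concept in the class. Learners are deterministic unless stated otherwise. Half-spaces may be open or closed, and need not pass through the origin.

## 2 Committees

**Definition 1.** *A* committee *of size $s$ is a list $w_1,\dots,w_s\in\mathbb{R}^n$, with repetitions allowed. Its* vote *on $x$ is the majority of $w_1(x),\dots,w_s(x)$, with ties resolved to $+1$. A predictor has* width *$s$ if it has the form $g(w_1\cdot x,\dots,w_s\cdot x)$ for some function $g:\mathbb{R}^s\to\{\pm1\}$.*

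### 2.1 A Center Point Theorem for Committees

**Theorem 1.** *Let $\nu$ be a Borel probability measure on $\mathbb{R}^n$ and let $1\le s\le n$. There is a committee of size $s$ such that every half-space $H$ containing more than $s/10$ of its members satisfies $\nu(H)\ge\varepsilon(n,s)$.*

**Corollary 1.** *For $0\le k<n$ there is a $k$-dimensional flat such that every half-space containing it has measure at least $\varepsilon(n,k+1)$.*

*Proof.* Take a flat through a committee of size $k+1$ given by theorem 1. □

In the main case of the construction, each member is a weighted average of $r$ independent samples, where $r$ is of order at most $(n/s)\ln(en/s)$. A member thus lies between a Gibbs sample ($r=1$) and a center of gravity ($r=\infty$). The weights come from the radial isotropic position of Tyler [12] and Forster [13]. We first treat measures that are already in this position.

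### 2.2 Isotropic Measures

**Proposition 1.** *There is a universal constant $C$ with the following property. Let $X$ be a random unit vector in $\mathbb{R}^d$ with $E[XX^T]=I/d$. Let $P$ be the sum of $r\ge36$ independent copies of $X$, and let $P_1,\dots,P_s$ be independent copies of $P$, where*

$$s\ge C\left(1+\frac{d\ln r}{r}\right).$$

*Then, with probability at least $1-e^{-s/5000}$, every $x\in\mathbb{R}^d$ with $\Pr[x\cdot X\le0]\le\frac1{100r}$ satisfies $x\cdot P_j\le0$ for at most $s/10$ indices $j$.*

For one fixed $x$ the claim is easy. The difficulty is that $x$ has $d$ degrees of freedom, while $s$ may be much smaller than $d$.

We associate a set of instances $F_S$ with an auxiliary sample $S$. Lemma 1 shows that each relevant $x$ belongs to $F_S$ with a probability that is not too small. Lemma 2 shows that the committee fails on a given $F_S$ with a far smaller probability. The first step is modeled on the counting of small cuts by random contraction [14]. The second uses an $\ell_1$ estimate of the kind found in embeddings of subspaces of $L_1$ [15].

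Put

$$\rho=12/r\le1/3,\qquad L=\lceil\ln(1/\rho)\rceil,\qquad m=8dL .$$

Since $L\le\ln r$, the assumption on $s$ gives

$$1+\rho dL\le12s/C. \tag{1}$$

Let $S=(Y_1,\dots,Y_m)$ consist of independent copies of $X$, independent of the $P_j$, and write $\Sigma_S=\sum_iY_iY_i^T$. Let $V_S$ be the span of the eigenvectors of $\Sigma_S$ with eigenvalue less than $L$. Call $S$ *rich* if $\dim V_S\le6\rho d$, and define

$$F_S=\Big\{x:\ \max_i|x\cdot Y_i|\le1,\quad\sum_i|x\cdot Y_i|\le8\rho m\Big\}.$$

**Lemma 1.** *If $E\min(1,|x\cdot X|)\le\rho$, then*

$$\Pr_S\,[\,S\text{ is rich and }x\in F_S\,]\ge\tfrac12e^{-16\rho dL}.$$

*Proof.* Let $G=\{y:|x\cdot y|\le1\}$, so that $\Pr[X\notin G]\le\rho$. All the $Y_i$ lie in $G$ with probability at least $(1-\rho)^m\ge e^{-16\rho dL}$. We condition on this event, under which the $Y_i$ remain independent.

Now $E|x\cdot Y_i|\le\rho/(1-\rho)\le2\rho$. By Markov's inequality, $x\in F_S$ with conditional probability at least $3/4$.

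The positive semidefinite matrix $E[XX^T\mathbf 1_{X\notin G}]$ has trace at most $\rho$. Its eigenvectors with eigenvalue at most $1/(2d)$ therefore span a subspace $W$ of codimension at most $2\rho d$. Let $\Pi$ be the orthogonal projection onto $W$, and regard $Q_i=\Pi Y_iY_i^T\Pi$ as an operator on $W$. Then $0\preceq Q_i\preceq I$ and $E\,Q_i\succeq I/(2d)$.

Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $E\,e^{-Q_i}\preceq(1-\frac1{4d})I$. Applying the Golden–Thompson inequality one summand at a time, as in [16], gives

$$E\operatorname{tr}\exp\Big(-\sum_iQ_i\Big)\le d\Big(1-\frac1{4d}\Big)^m\le de^{-2L}.$$

Hence the expected number of eigenvalues of $\sum_iQ_i$ below $L$ is at most $de^{-L}\le\rho d$. With conditional probability at least $3/4$ there are at most $4\rho d$ of them. In that case $z^T\Sigma_Sz\ge L\|z\|^2$ on a subspace of codimension at most $6\rho d$, so $S$ is rich by the min-max principle.

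Both events hold with conditional probability at least $1/2$. □

Say that $P_1,\dots,P_s$ is *faithful on $S$* if

$$\frac1s\,\#\{j:x\cdot P_j\le0\}\le\Pr[x\cdot P<1]+0.08\qquad\text{for all }x\in F_S. \tag{2}$$

**Lemma 2.** *If $C$ is large enough, then for each fixed rich $S$, the list $P_1,\dots,P_s$ is faithful on $S$ with probability at least $1-e^{-s/2500}$.*

*Proof.* Write $x\in F_S$ as $x=v+u$ with $v\in V_S$ and $u\perp V_S$. Then $x\cdot p=a_x(p)+b_x(p)$, where

$$a_x(p)=v\cdot p+u\cdot EP,\qquad b_x(p)=u\cdot(p-EP).$$

The functions $a_x$ may be huge, but they lie in a space of dimension at most $6\rho d+1$. The functions $b_x$ are of moderate size. Indeed $L\|u\|^2\le\sum_i(x\cdot Y_i)^2\le8\rho m$, so

$$E\,b_x(P)^2\le\frac{r\|u\|^2}{d}\le64\rho r=768,\qquad E|b_x(P)|\le28. \tag{3}$$

We first bound the Rademacher complexity $\mathcal R$ of the class $\{b_x:x\in F_S\}$ (see appendix B). Let $\Sigma^+$ be the inverse of $\Sigma_S$ on $V_S^\perp$, extended by zero on $V_S$. Then

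$$u=\Sigma^+\Sigma_Sx=\frac1L\sum_i(x\cdot Y_i)\,y_i,\qquad\text{where }y_i=L\Sigma^+Y_i\text{ and }\|y_i\|\le1 .$$

Let $\sigma_j$ be independent random signs, and put $T_i=\sum_j\sigma_j\,y_i\cdot(P_j-EP)$. For any $\tau>0$, the two conditions defining $F_S$ give

$$\sum_j\sigma_jb_x(P_j)=\frac1L\sum_i(x\cdot Y_i)T_i\le\frac1L\Big(8\rho m\tau+\sum_i(|T_i|-\tau)_+\Big). \tag{4}$$

The right side does not depend on $x$.

Given the signs, $T_i$ is a sum of $rs$ independent centered variables, each bounded by $2$ and of variance at most $1/d$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we get $E\,e^{\pm\lambda T_i}\le e^{\lambda^2rs/d}$ for $0<\lambda\le1/2$. Choosing $\tau=\lambda rs/d+L/\lambda$ yields

$$E(|T_i|-\tau)_+\le\lambda^{-1}E\,e^{\lambda(|T_i|-\tau)}\le2e^{-L}/\lambda\le2\rho/\lambda .$$

Substitute this in (4), divide by $s$ and take $\lambda=10^{-6}$:

$$\mathcal R\{b_x\}\le768\lambda+\frac{80\rho dL}{\lambda s}\le0.001+O\!\left(\frac{\rho dL}{s}\right). \tag{5}$$

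We now combine the two parts. Let $R=3000$, and let $\bar a_x$ be $a_x$ truncated to $[-R-1,R+1]$. Let $\phi(t)=\min(1,(1-t)_+)$, and set

$$g_x=\phi(\bar a_x+b_x)+\min(1,|b_x|/R)\ \in[0,2].$$

Wherever $|b_x(p)|<R$, we have $\phi(\bar a_x(p)+b_x(p))=\phi(x\cdot p)$. Together with (3), this gives

$$\mathbf 1[x\cdot p\le0]\le g_x(p),\qquad E\,g_x(P)\le\Pr[x\cdot P<1]+\frac{56}{R}. \tag{6}$$

Up to an additive constant, $\bar a_x=\int_{-R-1}^{R+1}\mathbf 1[a_x>t]\,dt$. The sets $\{a_x>t\}$ form a class of VC dimension at most $6\rho d+1$. Hence $\mathcal R\{\bar a_x\}=O\big(\sqrt{(\rho d+1)/s}\big)$. By contraction, (5) and (1),

$$\mathcal R\{g_x\}\le\mathcal R\{\bar a_x\}+2\mathcal R\{b_x\}\le0.015$$

when $C$ is large enough. Inequality (9) of appendix B, with $t=0.03$, now shows that with probability at least $1-e^{-s/2500}$,

$$\frac1s\sum_jg_x(P_j)\le E\,g_x(P)+0.06\qquad\text{for all }x\in F_S. \tag{7}$$

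By (6), this implies (2). □

The event (7) need only be checked at rational $x$, since $g_x$ is continuous in $x$ and $F_S$ is convex with nonempty interior. It is therefore jointly measurable in $S$ and the $P_j$, and below "faithful" may be read as (7).

*Proof of proposition 1.* For a given list $P_1,\dots,P_s$, let $\beta$ be the probability over $S$ that $S$ is rich and the list is not faithful on $S$. Lemma 2 and Fubini's theorem give $E\beta\le e^{-s/2500}$. So with probability at least $1-e^{-s/5000}$ the list satisfies

$$\beta\le e^{-s/5000}<\tfrac12e^{-16\rho dL}, \tag{8}$$

where the second inequality follows from (1) for large $C$. Fix such a list.

Let $x$ satisfy $\Pr[x\cdot X\le0]\le1/(100r)$. As $t$ grows from $0$ to $\infty$, the quantity $E\min(1,t|x\cdot X|)$ increases continuously from $0$ to $\Pr[x\cdot X\ne0]>\rho$. We may thus rescale $x$ so that $E\min(1,|x\cdot X|)=\rho$. By lemma 1 and (8), there is a sample $S$ such that $x\in F_S$ and the list is faithful on $S$.

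It remains to show that $\Pr[x\cdot P<1]\le0.02$. Write $P=X_1+\dots+X_r$ and $Z=\sum_l\min(1,|x\cdot X_l|)$. With probability at least $0.99$ every $x\cdot X_l$ is positive, and then $x\cdot P\ge Z$. Moreover,

$$\Pr[Z<1]\le e\cdot E\,e^{-Z}\le e(1-\rho/2)^r\le e^{-5}<0.01 .$$

The claim now follows from (2). □

### 2.3 General Measures

A general measure has either a substantial part that can be made isotropic, or a substantial part of low dimension.

**Lemma 3.** *Let $\mu$ be a Borel probability measure on $\mathbb{R}^N$ and let $1\le k\le N$. At least one of the following holds.*

*(a) Some subspace $W$ of dimension less than $2k$ has $\mu(W)\ge k/(2N)$.*

*(b) There are a subspace $U$ of dimension $d\ge k$, a Borel set $U'\subseteq U\setminus\{0\}$ with $\mu(U')\ge d/(2N)$, and an isomorphism $A:U\to\mathbb{R}^d$ with the following property. If $z$ is drawn from $\mu$ conditioned on $U'$, then $X=Az/\|Az\|$ satisfies $E[XX^T]=I/d$.*

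*Proof.* Among the subspaces $V$ with $\dim V<k$ and $\mu(V)\ge\dim V/(2N)$, choose one of largest dimension. The zero subspace qualifies. If $\mu(V)\ge1/2$, then (a) holds.

Otherwise, apply lemma 4 of appendix A to $\mu$ conditioned on the complement of $V$. This gives $U$ and $A$ such that $U'=U\setminus V$ meets every requirement of (b), except perhaps $d\ge k$.

If $d<k$, put $W=V+U$. Then $\dim V<\dim W<2k$, and

$$\mu(W)\ge\frac{\dim V+d}{2N}\ge\frac{\dim W}{2N}.$$

The choice of $V$ forces $\dim W\ge k$, so (a) holds. □

*Proof of theorem 1.* It suffices to treat closed half-spaces, because an open half-space contains a closed one with the same committee members. Let $C$ be as in proposition 1, enlarged if necessary, and put $k=\lfloor s/(2C)\rfloor$. If $k=0$, then $s$ is bounded by a constant, and $s$ copies of a center point [3] suffice. So assume $k\ge1$, which gives $k\ge s/(4C)$.

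Let $N=n+1$, and let $\mu$ be the law of $z=(\theta,1)$ for $\theta\sim\nu$. Every closed half-space has the form $H=\{\theta:x\cdot(\theta,1)\le0\}$ with $x\in\mathbb{R}^N$. Apply lemma 3.

In case (a), draw the $s$ members independently from $\nu$ conditioned on $(\theta,1)\in W$. On this set, half-spaces have VC dimension at most $2k\le s/C$. By appendix B, for some sample the fraction of members in every $H$ exceeds its conditional measure by at most $1/20$. So any $H$ with $\nu(H)\le k/(40N)$ contains at most $s/10$ members.

In case (b), put $t=d/k\ge1$ and $r=\lceil36t\ln(et)\rceil$. The function $(\ln r)/r$ decreases for $r\ge3$, and $\ln(36t\ln(et))\le4\ln(et)$. Hence $d\ln r/r\le k$, and proposition 1 applies.

Draw $z_{jl}=(\theta_{jl},1)$, for $j\le s$ and $l\le r$, independently from $\mu$ conditioned on $U'$. Define

$$w_j=\frac{\sum_l\theta_{jl}/\|Az_{jl}\|}{\sum_l1/\|Az_{jl}\|}.$$

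Then $A(w_j,1)$ is a positive multiple of $P_j=\sum_lAz_{jl}/\|Az_{jl}\|$. Fix an outcome for which the conclusion of proposition 1 holds, and apply it to the functional $y\mapsto x\cdot A^{-1}y$. We find that $H$ contains at most $s/10$ members whenever $\nu(H)\le\mu(U')/(100r)$. This threshold satisfies

$$\frac{\mu(U')}{100r}\ge\frac{d}{200Nr}\ge\frac{k}{7400\,N\ln(eN/k)} .$$

In both cases the threshold is at least $\varepsilon(n,s)$ for a small enough $c$. □

## 3 The Bayes Depth of a Committee

We now turn theorem 1 into learning guarantees. In each case we also show that no other way of combining $s$ linear classifiers does much better than voting.

### 3.1 Generalization Bounds

**Theorem 2.** *For every prior on $\mathbb{R}^n$ and every $s\le n$, there is a committee of size $s$ whose vote $h$ satisfies $D_{\rm Bayes}(h)\ge\varepsilon(n,s)$. Conversely, let $s\le n/2$ and let the prior be uniform on the standard basis. Then every predictor of width $s$ has Bayes Depth at most $s/(n-s)$.*

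The committee depends only on the prior, so the guarantee holds for all distributions of instances at once. For any fixed $\delta>0$, a vote of $\lceil\delta n\rceil$ classifiers is within a constant factor of the Bayes error on every instance.

*Proof.* Take the committee of theorem 1 and an instance $x\ne0$. The concepts that agree with $h$ on $x$ form a half-space containing at least half of the members. Its measure $p$ is therefore at least $\varepsilon(n,s)$. The ratio in the definition of depth is $\min(p,1-p)/(1-p)\ge p$. On $x=0$ all concepts and members agree.

For the converse, let $h(x)=g(w_1\cdot x,\dots,w_s\cdot x)$. In the matrix with rows $w_j$, choose a set $J$ of at most $s$ columns that spans all the columns. There is then an $x$ with $x_i=1$ for all $i\notin J$ and $w_j\cdot x=0$ for all $j$. Thus $h(x)=h(-x)$, while at least $n-s$ concepts label $x$ by $+1$ and $-x$ by $-1$. On one of these two instances, $h$ has error at least $1-s/n$ and the Bayes classifier has error at most $s/n$. □

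In this example the half-space $\{\theta:\theta\cdot x\le0\}$ contains every $w_j$ and has measure at most $s/n$. So theorem 1 is also optimal up to its logarithm.

### 3.2 Mistake Bound

**Theorem 3.** *Let $s\le n$, and suppose that the concepts consistent with the whole sequence have prior measure at least $\gamma>0$. Some learner that predicts with votes of $s$ linear classifiers makes at most*

$$\frac{\ln(1/\gamma)}{\varepsilon(n,s)}=O\Big(\frac ns\,\ln\frac{en}s\,\ln\frac1\gamma\Big)$$

*mistakes. For a class of $K$ linear classifiers one may take $\gamma=1/K$.*

*Conversely, for $s\le n/6$ and $K\ge n^2$, there is a class of $K$ linear classifiers on which every learner using predictors of width $s$ can be forced to make at least*

$$\frac n{6s}\ln\frac K{n^2}$$

*mistakes.*

*Proof.* The upper bound follows the argument of [1, theorem 4]. In each round, use the committee of theorem 1 for the current posterior. A mistake eliminates the concepts that agreed with the vote, and these have posterior measure at least $\varepsilon(n,s)$. After $M$ mistakes, $\gamma\le(1-\varepsilon(n,s))^M$.

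For the lower bound we build a class in which every large version space can be rescaled to resemble the prior of theorem 2. Let $a_{li}$, for $l\le K$ and $i\le n$, be distinct positive integer powers of two. Put $B=2n^2$, and let concept $l$ be

$$\theta_l=(B^{a_{l1}},\dots,B^{a_{ln}}).$$

Suppose that $K'\ge n^2$ concepts remain. Assign each of them a coordinate $\pi(l)$, using each coordinate at most $\lceil K'/n\rceil$ times, so as to maximize $\sum_la_{l\pi(l)}$. This is a transportation problem with integer data, so both it and its dual have integral optima. By complementary slackness there are integers $q_1,\dots,q_n$ such that $\pi(l)$ maximizes $a_{li}-q_i$ over $i$, for each remaining $l$.

Join each remaining $l$ to all of its maximizing coordinates. A cycle in this bipartite graph would equate the sums of two disjoint nonempty sets of distinct powers of two. The graph is therefore a forest, with at most $K'+n-1$ edges. It follows that at most $n-1$ concepts have more than one maximizer.

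Let the learner's predictor use $w_1,\dots,w_s$, and consider the columns of the matrix $(w_{ji}B^{-q_i})$. Among them choose a basis $J$ of their span with maximal volume. By Cramer's rule, every column is a combination of this basis with coefficients in $[-1,1]$. So the matrix has a null vector $\xi$ with $\xi_i=1$ for $i\notin J$ and $|\xi_i|\le n$ for $i\in J$.

Put $x_i=B^{-q_i}\xi_i$. Then $w_j\cdot x=0$ for all $j$, so the learner gives $x$ and $-x$ the same label. On the other hand, if $l$ has a unique maximizer $i\notin J$, then

$$\theta_l\cdot x\ge B^{a_{li}-q_i}\,(1-n^2/B)>0 .$$

All such concepts label $x$ by $+1$ and $-x$ by $-1$. The adversary presents whichever of these two examples the learner gets wrong. The number of concepts eliminated is at most

$$s\lceil K'/n\rceil+n-1\le3sK'/n .$$

Since $1-3s/n\ge e^{-6s/n}$, the adversary forces the stated number of mistakes before fewer than $n^2$ concepts remain. □

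On a domain of $T\ge n$ instances there are at most $(eT/n)^n$ distinct linear classifiers. There theorem 3 gives $O\big((n^2/s)\ln(en/s)\ln(eT/n)\big)$ mistakes, with no margin assumption.

## 4 A Single Classifier for Binary Weights

The class in theorem 3 has enormous weights. One might hope that for small weights a single classifier is as good as the Bayes vote. We show that this fails already for weights in $\{0,1\}$.

As in example 3 of [1], an instance is now a pair $(x,b)$. A vector $w$ labels it $+1$ if $w\cdot x+b>0$, and $-1$ otherwise. The target lies in $\{0,1\}^n$, and the learner may predict with any $z\in\mathbb{R}^n$. An inequality $x\cdot w+b\le0$ that holds for the target and fails for $z$ is a mistake. It is also a valid reply of a separation oracle for any convex function whose unique minimizer is the target.

**Theorem 4.** *The optimal mistake bound for learning a target in $\{0,1\}^n$ with a single vector is $\Theta(n\ln n)$. The lower bound also holds for the expected number of mistakes of a randomized learner, against an adversary who fixes in advance a target and a reply to each $z$.*

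The upper bound is known [11]. We include a short proof because it shows that a Bayes Point Machine attains it. The lower bound hides one real binary search among many decoys. It uses the lines through a point of an affine plane as disjoint recovery sets, a device from coding theory (see, e.g., [17]).

*Proof.* For the upper bound, predict with the center of gravity of the convex hull $Q$ of the consistent Boolean vectors. Measure volume in the affine hull of $Q$, normalized so that a unimodular lattice simplex has volume one. This volume is a positive integer and starts at $n!$.

By Grünbaum's theorem [18], every half-space containing the center of gravity holds at least $1/e$ of the volume. So a mistake that preserves the dimension multiplies the volume by at most $1-1/e$. A mistake that lowers the dimension does not increase the volume. Indeed, repeatedly coning the new hull over vertices of $Q$ outside its affine hull multiplies its volume by positive integers, and ends at a full-dimensional subset of $Q$. There are thus at most $n+\ln(n!)/\ln\frac e{e-1}$ mistakes.

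For the lower bound, assume $n\ge12$ and choose a prime $q$ with $n/12\le q^2\le n/3$. We use coordinates $u_i$ and $p_i$ for each point $i\in\mathbb F_q^2$, and a coordinate $\lambda_\ell$ for each of the $q^2$ non-vertical lines $\ell$. Define the linear forms

$$v_i=\sum_{\ell\ni i}\lambda_\ell-p_i .$$

For a point $i$ and an integer $0\le t<q$, define a Boolean vector $w(i,t)$ as follows. Set $u_i=1$. Set $\lambda_\ell=1$ on $t$ lines through $i$, and set $p_{i'}=1$ at the other points $i'$ of these lines. All remaining coordinates are zero. The chosen lines meet only at $i$, so this vector has $v_i=t$, and $u_{i'}=v_{i'}=0$ for all $i'\ne i$.

Let $\kappa=\lfloor\log_2q\rfloor$. Draw independent uniform numbers $t_i\in\{0,\dots,2^\kappa-1\}$, one for each point, and an independent uniform point $i^*$. The target is $w(i^*,t_{i^*})$.

For each point $i$, form a list of $\kappa$ inequalities by following the binary search for $t_i$. When the search compares $t_i$ with the integer $\tau$, append

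$$v_i\ge\tau u_i\quad\text{if }t_i\ge\tau,\qquad\qquad v_i\le(\tau-1)u_i\quad\text{otherwise.}$$

The target satisfies every list. A vector with $u_i>0$ cannot satisfy both alternatives at any step.

The adversary replies to $z$ by the first rule that applies.

1. If $z$ violates $\sum_iu_i\ge1$, return this inequality.
2. Let $i$ be the first point, in a fixed order, at which $z$ has $u_i>0$. If $z$ violates an inequality in the list of $i$, return the first such inequality.
3. If $i\ne i^*$, return $u_i\le0$.
4. Otherwise give any valid reply.

Rules 1–3 cause a mistake. We may therefore assume that rule 4 is reached almost surely, and we stop counting at that time.

Reveal the random choices only when the adversary consults them. When a bit of some $t_i$ is read for the first time, it is uniform given the past, and its threshold $\tau$ is determined by bits already read. Its inequality is therefore violated with conditional probability at least $1/2$, which ends the round with a mistake. So the expected number of mistakes is at least half the expected number of distinct bits read.

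The test $i=i^*$ is made only after all $\kappa$ bits of $t_i$ have been read. Until a test succeeds, $i^*$ is uniform among the untested points. Hence the expected number of distinct points tested is $(q^2+1)/2$, and the expected number of mistakes is at least $\kappa(q^2+1)/4=\Omega(n\ln n)$. Some fixed choice of $i^*$ and the $t_i$ attains this bound. □

## 5 Summary and discussion

The analysis in [1] shows that one linear classifier can stand in for the Bayes vote when the prior is log-concave. We have described what happens for all other priors. Up to a logarithm, the attainable *Bayes Depth* grows linearly with the size of the committee, from $1/n$ at the center point to a constant. The mistake bound falls at the same rate. A plain majority vote achieves this, and no function of the same number of linear measurements does substantially better. Even for binary weights, a single classifier loses an unbounded factor against the full vote.

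The factor $\ln(en/s)$ remains open. Removing it from theorem 1 would give the centerflat conjecture [6] up to a constant. We have also not analyzed the cost of finding the committee, although evaluating its vote takes only $O(sn)$ operations. For binary weights, we do not know the smallest committee that achieves $O(n)$ mistakes.

## A Radial Isotropic Position

The following lemma is known [12, 13, 19]. It is often stated for finite sets, so we include a proof for general measures.

**Lemma 4.** *Let $\mu$ be a Borel probability measure on $\mathbb{R}^N\setminus\{0\}$. There are a subspace $U$ of dimension $d\ge1$ with $\mu(U)\ge d/N$, and an isomorphism $A:U\to\mathbb{R}^d$, with the following property. If $z$ is drawn from $\mu$ conditioned on $U$, then $X=Az/\|Az\|$ satisfies $E[XX^T]=I/d$.*

*Proof.* Take a nonzero $U$ of least dimension with $\mu(U)\ge\dim U/N$. Identify $U$ with $\mathbb{R}^d$, condition on it, and normalize $z$ to unit length. The case $d=1$ is trivial.

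By minimality, $\Pr[z\in V]<\dim V/d$ for every nonzero proper subspace $V$. By compactness of the set of subspaces, there is a $\delta\in(0,1)$ such that

$$\Pr[\operatorname{dist}(z,V)\le\delta]\le\dim V/d-\delta\qquad\text{for all such }V.$$

Let $\Phi(A)=E\ln\|Az\|$ on matrices of determinant one. Let $\alpha_1\ge\dots\ge\alpha_d$ be the singular values of $A$, and let $V_j$ be the span of the last $d-j$ right singular vectors. Let $J$ be the least $j$ with $\operatorname{dist}(z,V_j)>\delta$. Then $\|Az\|\ge\delta\alpha_J$, and $\Pr[J\le j]\ge j/d+\delta$ for $1\le j<d$. Summation by parts gives

$$\Phi(A)\ge\ln\delta+\ln\alpha_d+\sum_{j<d}\Big(\frac jd+\delta\Big)\ln\frac{\alpha_j}{\alpha_{j+1}}=\ln\delta+\delta\ln\frac{\alpha_1}{\alpha_d}.$$

So $\Phi$ has compact sublevel sets and attains its minimum at some $A$. Differentiating $\Phi(e^{tM}A)$ at $t=0$ gives $E[X^TMX]=0$ for every symmetric $M$ of trace zero. Thus $E[XX^T]$ is a multiple of the identity, and its trace is one. □

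## B Standard Inequalities

The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric matrices $A$ and $B$.

For a class $\mathcal G$ of real functions, independent copies $P_1,\dots,P_s$ of $P$, and independent random signs $\sigma_j$, the Rademacher complexity is

$$\mathcal R(\mathcal G)=E\sup_{g\in\mathcal G}\frac1s\sum_j\sigma_jg(P_j).$$

We use the following facts, which can be found in [20].

- $\mathcal R(\mathcal G+\mathcal G')\le\mathcal R(\mathcal G)+\mathcal R(\mathcal G')$.
- If $\psi$ is $1$-Lipschitz, then $\mathcal R(\psi\circ\mathcal G)\le\mathcal R(\mathcal G)$ (contraction).
- The indicators of a class of VC dimension at most $D$ have complexity $O(\sqrt{D/s})$.
- The deviation $\Delta=\sup_g\big(\frac1s\sum_jg(P_j)-E\,g(P)\big)$ satisfies $E\Delta\le2\mathcal R(\mathcal G)$.

If the functions take values in $[0,2]$, the bounded differences inequality then gives

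$$\Pr[\Delta>2\mathcal R(\mathcal G)+t]\le e^{-st^2/2}. \tag{9}$$
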